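\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Half a radius]{Half a radius: the range needed to choose a leader
among random points in a disc}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Anonymous agents without a compass are placed independently and uniformly, with
density $\lambda$, in a disc of radius $n$. How far must information travel
before exactly one of them can declare itself leader? We show that, as the
number of agents tends to infinity, a rule of range $t$ which knows $n$ can
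succeed asymptotically almost surely if and only if
$(t-n/2)\sqrt{\lambda}\to\infty$. So the threshold is a quarter of the diameter,
and the critical window is the spacing between agents. Suppose further that
$\lambda\ge C\log n$ and that agents within unit distance see each other's
positions and exchange messages of unrestricted size. Then one deterministic
algorithm, knowing neither $n$ nor $\lambda$, asymptotically almost surely
produces a unique leader within $(1/2+o(1))n$ rounds, while any algorithm limited
to $n/2$ rounds fails with probability bounded away from zero. For a Poisson
process on the square flat torus, in contrast, the range must be asymptotic to
the whole diameter.
\end{abstract}

\maketitle
\setcounter{section}{-1}

\section{Notation}

The symbols $O,\Omega,\Theta,o,\sim$ have their usual meanings, and ``a.a.s.''
means ``with probability tending to one''. We write $B(x,r)$ for the closed ball
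of radius $r$ about $x$. The constants $C_1,C_2,\dots$ are positive and absolute.

Unless stated otherwise, $N=f(n)\to\infty$ points, called \emph{agents}, are
placed independently and uniformly in $\D=B(0,n)\subset\mathbb{R}^2$, and
$\lambda=N/(\pi n^2)$. The \emph{communication graph} joins agents at distance at
most one. To work in \emph{natural units} is to multiply all lengths by
$\sqrt\lambda$. The density is then one, and $\D$ has area $N$ and radius
\[ R=n\sqrt\lambda=\sqrt{N/\pi}. \]

\section{Introduction}

Picture a crowd standing in thick fog on a large circular field. Nobody has a
name or a compass, and news passes only between people who stand close together.
Exactly one person is to raise a hand. The one at the centre could do it, but
has to wait for word from the edge of the field to discover that she is at the
centre. Someone at the edge knows at once where he is, but has a rival on the
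opposite side. It seems that news must cross at least a radius. In fact half a
radius is enough, and no less will do.

This task is called \emph{implicit leader election}: the winner must know that it
has won, but the others need not learn who it is. On a network of diameter $D$
with distinct identifiers it can be solved in $O(D)$ rounds \cite{Pe}. Kutten,
Pandurangan, Peleg, Robinson and Trehan \cite{K1} proved that, in the worst case
over networks, $\Omega(D)$ rounds are also needed by randomised algorithms with a
sufficiently large constant success probability.

The random disc was brought into the subject by Hegarty, Martinsson and Zhelezov
\cite{HMZ}. For $Cn^2\log n<N=o(n^3)$, they showed how mobile agents with bounded
memory and certain signalling abilities can a.a.s.\ merge in time $O(n)$. They
point out that their algorithm is in essence a way of choosing a leader, which it
does by a tournament along the boundary. Linear time is obviously necessary for
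merging, since the agents have to get to the meeting place. There is no such
reason for the election, in which nobody has to go anywhere. We therefore ask
\emph{how long the election itself has to take}. The worst-case bound of
\cite{K1} does not answer this, because an algorithm may exploit the shape of the
region. We have not found the question in the literature.

To obtain an answer which does not depend on the agents' hardware, we charge only
for the distance that information travels. This is the \emph{range} of the
election. Our main result, Theorem \ref{thm:main}, says that agents who know $n$
can a.a.s.\ elect a leader with range $t$ exactly when $t-n/2$ is large compared
with $\lambda^{-1/2}$. The reason for the value $n/2$ is simple. An agent halfway
between the centre and the boundary can just see both. The sliver of boundary
tells it where the centre is. The two agents nearest the centre define a
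direction, on which all the halfway agents agree, and the one who stands in that
direction wins. It has heard from only about a quarter of the population. Theorem
\ref{thm:rounds} carries this out in $(1/2+o(1))n$ rounds on the communication
graph, for any $\lambda\ge C_1\log n$, without knowledge of $n$ or $\lambda$.
Unlike the algorithm of \cite{HMZ}, ours use unrestricted memory and messages.

The lower bound is less evident. The usual argument finds two candidates with
disjoint views, who must sometimes both declare. At the critical range, however,
the views of any two halfway agents overlap, and overlapping views can be used to
exclude a rival. The obstruction we use is arithmetical: a prime number of
players in a cyclically symmetric game, each missing one piece of independent
data, cannot reliably single out one of themselves. The same obstruction shows
that for a Poisson process on the square torus, which has no centre, nothing
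less than asymptotically the whole diameter suffices (Theorem \ref{thm:torus}).

Several of the ideas have relatives elsewhere. Candidates who never hear from one
another are reconciled by common referees in \cite{K2}. Divisibility by primes
obstructs weak symmetry breaking in wait-free computing \cite{CR}. Unavoidable
errors of symmetric finite-range rules are familiar from colouring problems, see
\cite{HSW}. Equivariant selection of a point from a finite random set, with no
limit on the range, appears in \cite{AHS}. Our rule on the torus uses shielded
regions similar to the ``globes'' of Holroyd, Lyons and Soo \cite{HLS}.

Section \ref{sec:main} contains the precise assumptions, the theorems and their
proofs. Section \ref{sec:comments} discusses the limits of the results and lists
some questions.

\section{Choosing a leader with local communication}\label{sec:main}

Four lemmas will be needed. The first is the arithmetical obstruction.

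\begin{lemma}\label{lem:prime}
Let $p$ be prime and let $\xi_i$, $i\in\mathbb{Z}_p$, be i.i.d.\ random elements
of any measurable space. For every measurable $\{0,1\}$-valued function $\varphi$,
\[
\PP\Big(\sum_{i\in\mathbb{Z}_p}\varphi(\xi_{i+1},\dots,\xi_{i+p-1})\ne1\Big)
\ge(2p)^{-p}.
\]
\end{lemma}

\begin{proof}
Draw $2p-1$ independent samples. Call an ordered $p$-tuple of distinct indices
\emph{good} if the sum above, evaluated on the corresponding samples, equals one.
If all tuples were good, then the average of $\varphi$ over ordered
$(p-1)$-tuples of distinct indices would be $1/p$. This is impossible, since their
number $(2p-1)(2p-2)\cdots(p+1)$ is not divisible by $p$. So some $p$-tuple is
always bad. There are fewer than $(2p)^p$ of them, and each is bad with the
probability in the statement.
\end{proof}

The next lemma is of a standard kind. Much sharper estimates of graph distances,
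in a square, can be found in \cite{DMPP}.

\begin{lemma}\label{lem:graph}
There are absolute constants $C_1,C_2,d_0$ such that, if $\lambda\ge C_1\log n$,
then $w:=C_2(\log N)/\lambda\le1/25$ for large $n$, and a.a.s.:
\begin{itemize}
\item[(i)] every intersection of $\D$ with a disc and a half-plane which has area
at least $w$ contains an agent;
\item[(ii)] for every integer $d\ge d_0$, any two agents at Euclidean distance at
most $d$ are at graph distance at most $T(d):=\lceil d+5d(\log d)^{-1/4}\rceil$.
\end{itemize}
\end{lemma}

\begin{proof}
The $\eps$-net theorem \cite{HW} says that, for a family of finite VC-dimension
and a suitable constant $C_2\ge1$, a sample of $N$ independent points a.a.s.\
meets every member of probability at least $C_2(\log N)/N$. This gives (i). Since
$(\log N)/\lambda\le2/C_1+o(1)$, we have $w\le1/25$ if $C_1$ is large. In
particular $\lambda\ge\log N$, and (i) puts an agent within $1/5$ of every point
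of $\D$.

In (ii) we may assume $d\le2n$. Put $\eps=(\log d)^{-1/4}$, and choose $d_0$ so
that $\eps\le1/10$ and $\eps^3d\ge16$ for $d\ge d_0$. Condition on the positions
of two agents at distance at most $d$. Divide the segment between them into
$k\le(1+3\eps)d$ steps of length $1-2\eps$, the last possibly shorter. The balls
of radius $\eps$ about the interior division points are disjoint, and each meets
$\D$ in area at least $\eps^2$. The probability that at least $\eps d$ of them are
empty is at most
\[ 4^d e^{-\lambda\eps^3d/2}\le e^{-\lambda\eps^3d/4}\le N^{-4}, \]
since $\lambda\eps^3\to\infty$ uniformly in $d\le2n$. So a.a.s.\ this happens for
no pair and no $d$. Take the agent nearest to each division point. Consecutive
ones are adjacent unless one of their balls is empty, and then an agent within
$1/5$ of the midpoint of the step is adjacent to both. This gives a path of
length at most $k+2\eps d\le T(d)$.
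\end{proof}

In the next two lemmas we use natural units. Let $\Pi$ be the law of a Poisson
process of intensity one in the plane. The points may carry i.i.d.\ marks.

\begin{lemma}\label{lem:compare}
Fix $b>0$. Let $E_N$ be an event determined by the agents in a deterministic set
which covers a fraction $a\le1-b$ of $\D$. Then
\begin{itemize}
\item[(i)] $\PP(E_N)=O_b(\Pi(E_N))$, and $\PP(E_N)\to0$ implies $\Pi(E_N)\to0$;
\item[(ii)] using $N-O(1)$ agents in place of $N$ changes $\PP(E_N)$ by $o(1)$.
\end{itemize}
Part (ii) also holds with any other region in place of $\D$.
\end{lemma}

\begin{proof}
Given the number $j$ of agents in the set, all the laws in question agree there.
So it suffices to compare the laws of $j$. Their ratios are
\[
\frac{\PP(\mathrm{Bin}(N,a)=j)}{\PP(\mathrm{Po}(aN)=j)}
=\frac{\PP(\mathrm{Po}((1-a)N)=N-j)}{\PP(\mathrm{Po}(N)=N)},\qquad
\frac{\PP(\mathrm{Bin}(N-1,a)=j)}{\PP(\mathrm{Bin}(N,a)=j)}=\frac{N-j}{(1-a)N}.
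\]
By Stirling's formula the first is $O_b(1)$ for all $j$, and is bounded away from
zero on $|j-aN|\le M\sqrt N$ for each fixed $M$. The second tends to one on that
range. Under each law the range has probability $1-O(M^{-2})$.
\end{proof}

Define the \emph{target} of an ordered pair of distinct points to be
\[ y(z,z')=z+\frac R2\,\frac{z'-z}{|z'-z|}. \]
Let $Z_1,Z_2,Z_3$ be the three agents nearest to the origin, in that order. Let
$Y=y(Z_1,Z_2)$, and let $X$ be the agent nearest to $Y$. Both of our algorithms
for the disc will elect $X$.

\begin{lemma}\label{lem:centre}
For every $\delta>0$ there is $H\ge1$ such that, for large $N$, the following
hold with probability at least $1-\delta$:
\begin{itemize}
\item[(i)] $|Z_2|\le H$ and $|X-Y|\le H$;
\item[(ii)] $|Z_2|-|Z_1|$ and $|Z_3|-|Z_2|$ exceed $2/H$, and so does
$|x-Y|-|X-Y|$ for every agent $x\neq X$;
\item[(iii)] for every $r\ge1$, the ball $B(0,r)$ contains at most $Hr^3$ agents.
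\end{itemize}
\end{lemma}

\begin{proof}
The areas $\pi|Z_i|^2$ converge jointly in law to the first three arrival times
of a unit Poisson process. Given $Z_1,Z_2,Z_3$, the other agents are independent
and uniform outside $B(0,|Z_3|)$, so the same holds for the agents nearest to
$Y$. This gives (i) and (ii). By Markov's inequality, the probability that
$B(0,2^{j+1})$ holds more than $H8^j$ agents for some $j\ge0$ is at most $8\pi/H$.
This gives (iii).
\end{proof}

We now make the model precise. Each agent carries an independent mark, consisting
of a uniform number in $[0,1]$ (its random bits) and an independent uniform unit
vector (the way it happens to face). A \emph{rule of range $t$} assigns
measurably to each finite marked configuration $\omega$ a finite set
$L(\omega)\subset\mathbb{R}^2$, the places at which a leader is declared. It must
satisfy two assumptions.

\medskip\noindent\emph{Assumption 1:} There are no names and no common
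coordinates. That is, $L(g\omega)=gL(\omega)$ for every orientation-preserving
isometry $g$.

\medskip\noindent\emph{Assumption 2:} For each point $y$, whether
$y\in L(\omega)$ is determined by the marked agents in $B(y,t)$.

\medskip
The rule \emph{succeeds} if $|L|=1$. It may depend on both $n$ and $N$. We do not
insist that declarations occur at the agents' initial positions, so that the lower
bound covers mobile agents. Indeed, if no influence travels faster than $v$, then
the declarations made by time $T$ form a rule of range $vT$. In the rules we
construct, nobody moves.

\begin{theorem}\label{thm:main}
Let $N\to\infty$. Under Assumptions 1 and 2, there are rules of range $t=t(n)$
which a.a.s.\ succeed if and only if
\[ \Big(t-\frac n2\Big)\sqrt{\lambda}\ \longrightarrow\ +\infty . \]
More precisely:
\begin{itemize}
\item[(i)] if this holds, a deterministic rule a.a.s.\ succeeds;
\item[(ii)] for every $K$ there is $c(K)>0$ such that, for large $N$, every rule
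of range at most $n/2+K/\sqrt\lambda$ fails with probability at least $c(K)$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (i)]
We use natural units, so that $t=R/2+s$ with $s\to\infty$. Reducing the range if
necessary, we assume $s\le\log R$.

For an agent $x$, let $\mathcal{C}_x$ be the set of points $c$ such that $B(c,R)$
contains all the agents in $B(x,t)$. It is compact and convex, and contains $0$
and $x$. A \emph{guess} of $x$ is any point of $\mathcal{C}_x$ farthest from $x$.
Thus every guess $c$ satisfies $|c-x|\ge|x|$. The \emph{deputy} of a pair
$(z,z')$ is the agent strictly nearest to $y(z,z')$, provided that it lies within
distance $s$ of that point. The rule is that $x$ declares if it has a guess $c$
such that
\begin{itemize}
\item[(a)] $\big||c-x|-R/2\big|\le s/4$;
\item[(b)] there are a nearest agent $z$ and a second nearest agent $z'$ to $c$,
without ties, and both lie in $B(c,s/2)$;
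\item[(c)] $x$ is the deputy of $(z,z')$.
\end{itemize}
All of this can be checked inside $B(x,t)$. We call
$\{x:R/2-s/2\le|x|\le R/2+s/4\}$ the \emph{band}.

\begin{claim}\label{clm:guess}
To each point $x$ of the band and each $u\in[R^{-1/5},4\sqrt R]$ one can assign
deterministic regions $W^\pm(x,u)\subset\D\setminus B(0,3R/4)$, each of area at
least $su/32$, so that a.a.s.\ the following hold. Every agent with a guess
satisfying (a) lies in the band. Every guess $c$ of an agent $x$ in the band has
$|c|\le3\sqrt R$, and has $|c|\le u$ whenever both $W^\pm(x,u)$ contain an agent.
\end{claim}

\noindent\emph{Proof of Claim.}
We shall attach to each agent $O(\sqrt R)$ \emph{test regions} in $\D$, depending
only on its position and each of area at least $R^{1/8}$. By a union bound,
a.a.s.\ no test region of any agent is empty. We assume this.

If $|x|>R/2+s/4$, then (a) fails because $|c-x|\ge|x|$. If $|x|<R/2-s/2$, the
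annulus about $x$ with radii $R/2+3s/8$ and $R/2+s/2$ lies in $\D$. Cut it into
test regions of angle between $\frac12R^{-1/2}$ and $R^{-1/2}$. An agent $y$ in
the one which lies in the direction $x-c$ satisfies
\[ R\ge|y-c|\ge|c-x|+(R/2+3s/8)\cos(R^{-1/2})\ge|c-x|+R/2+3s/8-1, \]
so again (a) fails.

Now let $x$ be in the band. Choose axes with $x=(\rho,0)$, and use polar
coordinates $(r,\alpha)$ about $x$. For $r\in I:=[R/2+3s/4,R/2+s]$, the point
$(r,\alpha)$ is outside $\D$ exactly when $|\alpha|<\gamma(r)$ modulo $2\pi$, where
\[ 1-\cos\gamma(r)=\frac{(\rho+r)^2-R^2}{2\rho r}=\Theta(s/R). \]
Hence $R^{-1/2}<\gamma(r)=o(1)$. For an interval $J\subset[0,\pi]$ put
\[ W(J)=\{(r,\alpha): r\in I,\ \alpha-\gamma(r)\in J\}. \]
This set lies in $\D\cap B(x,t)$ and has area at least $Rs|J|/8$. Let
$W^+(x,u)=W([0,u/(4R)])$, and let $W^-(x,u)$ be its mirror image in the first
axis. Their points have norm $(1-o(1))R$, as required. Partition $[0,\pi]$ into
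intervals $J$ of length between $\frac12R^{-1/2}$ and $R^{-1/2}$, and take the
sets $W(J)$ and their mirror images as test regions.

Write a guess as $c=x-\rho'(\cos\theta,\sin\theta)$, where $\rho'\ge\rho$. By
symmetry assume $0\le\theta\le\pi$. By convexity,
$c'=x-\rho(\cos\theta,\sin\theta)$ belongs to $\mathcal{C}_x$, and $B(c',R)$ is
the disc $\D$ rotated through $\theta$ about $x$. Every agent $(r,\alpha)$ with
$r\in I$ lies in this rotated disc. With $\beta=\alpha-\gamma(r)$, this implies
\[ \theta\notin(\beta,\beta+2R^{-1/2}]. \]
The test regions therefore force $\theta\le R^{-1/2}$. An agent in $W^+(x,u)$ then
forces $\theta\le u/(4R)$.

The last test region is the cap $\{y\in\D:y_1\ge R-h\}$, where $h=R^{-1/4}$. Its
area is at least $h\sqrt{Rh}=R^{1/8}$, and its points satisfy
$|y-x|^2\le(R-\rho)^2+2\rho h\le t^2$. An agent $y$ in it has $y_1-c_1\le R$,
whence $\rho'\le(\rho+h)/\cos\theta\le(\rho+h)(1+\theta^2)$. Thus
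\[ |c|\le\rho\theta+\rho'-\rho\le2R\theta+2R^{-1/4}, \]
which gives both bounds of the claim.

\medskip
Since $s$ may grow very slowly, we cannot ask for all guesses to be accurate. We
ask this only of deputies, with a tolerance which grows with the distance of
their pair from the origin.

Fix $\delta>0$ and take $H$ from Lemma \ref{lem:centre}. Condition on the agents
in $B(0,3R/4)$. With probability at least $1-\delta-o(1)$, they satisfy the
conclusions of that lemma (with $r\le3R/4$ in (iii)) and leave at least $N/3$
agents outside. A region of area $A$ in $\D\setminus B(0,3R/4)$ is then empty with
conditional probability at most $e^{-A/2}$.

For integers $1\le j\le3H\sqrt R$, let $\mathcal{X}_j$ be the set of agents in the
band which are deputies of a pair of agents in $B(0,5Hj)$. This set is determined
by the conditioning and has at most $H^2(5Hj)^6$ members. The conditional
probability that some $W^\pm(x,j/H)$ with $x\in\mathcal{X}_j$ is empty is at most
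\[ \sum_{j\ge1}2H^2(5Hj)^6e^{-sj/(64H)}=o(1). \]
By the claim, we may therefore assume that
\begin{equation}\label{eq:accurate}
|c|\le j/H\quad\text{for every guess $c$ of every $x\in\mathcal{X}_j$.}
\end{equation}

The two agents nearest to any point of $B(0,1/H)$ are $Z_1,Z_2$, in that order. We
have $\big||X|-R/2\big|\le2H$, so $X\in\mathcal{X}_1$, and by \eqref{eq:accurate}
its guesses satisfy (a)--(c). Hence $X$ declares.

Conversely, suppose that $x$ declares by means of a guess $c$. Then $x$ is in the
band and $|c|\le3\sqrt R$. If $|c|\le1/H$, then $x=X$. Otherwise choose $j\ge1$
with $j/H<|c|\le(j+1)/H$. The two agents nearest to $c$ are within $|c|+H$ of it,
and so lie in $B(0,2|c|+H)\subset B(0,5Hj)$. Thus $x\in\mathcal{X}_j$, contrary to
\eqref{eq:accurate}. Since $\delta$ was arbitrary, the rule a.a.s.\ succeeds.
\end{proof}

\begin{proof}[Proof of (ii)]
We keep natural units and may assume $K\ge1$. If (ii) is false, then along some
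sequence $N\to\infty$ there are rules of range $t=R/2+K$ which a.a.s.\ succeed. We
derive a contradiction in three steps.

\medskip\noindent{\sc Step 1:} \emph{The leader must see the boundary.} We show
that a.a.s.\ $L\cap B(0,R-t)=\emptyset$.

Fix $0<\eta\le1/100$. Let $F_x$ be the event that $L$ meets $B(x,\eta R)$. It is
determined by the agents in $V_x:=B(x,t+\eta R)$, so it also makes sense under
$\Pi$, and $q:=\Pi(F_x)$ does not depend on $x$. For large $N$, the ball $V_x$ has
radius at most $(\frac12+2\eta)R$ and area at most $0.3N$. Cut $B(0,R-t)$ into
$O(\eta^{-2})$ pieces of diameter at most $\eta R$. The $t$-neighbourhood of each
piece lies in $\D$, so Lemma \ref{lem:compare}(i) gives
\begin{equation}\label{eq:inner}
\PP\big(L\cap B(0,R-t)\neq\emptyset\big)\le C_3\,\eta^{-2}q .
\end{equation}

Let $|x-y|=(1-4\eta)R$ and put $\kappa=\Pi(F_x\cap F_y)$. By Assumption 1 we may
compute $\kappa$ with $y=-x$, in which case $V_x\cup V_y\subset\D$. The event
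$F_x\cap F_y$ entails two leaders, so $\kappa\to0$ by Lemma \ref{lem:compare}(i).

Let $g$ and $g'$ be the $\Pi$-conditional probabilities of $F_x$ and $F_y$, given
the configuration in the lens $V_x\cap V_y$. The two events are conditionally
independent, so $\mathbb{E}[gg']=\kappa$. The half-turn which swaps $x$ and $y$
preserves the lens and swaps $g$ and $g'$. Hence the event $U_y=\{g>g'\}$, which
depends only on the lens, satisfies
\[
\Pi(U_y)\le\tfrac12,\qquad
\Pi(F_x\setminus U_y)=\mathbb{E}[g\mathbf{1}_{g\le g'}]
\le\mathbb{E}\sqrt{gg'}\le\sqrt\kappa .
\]
Now keep $x$ fixed, and let $y$ run through $m=\lfloor1/(4\sqrt\eta)\rfloor$
equally spaced points of the circle of radius $(1-4\eta)R$ about $x$. By the
parallelogram law, each lens lies within $2\sqrt\eta R$ of its midpoint. The
midpoints are at least $2(1-4\eta)R/m>4\sqrt\eta R$ apart. So the lenses are
disjoint, the events $U_y$ are independent, and
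\[ q\le2^{-m}+m\sqrt\kappa . \]
The upper limit of the probability in \eqref{eq:inner} is thus at most
$C_3\eta^{-2}2^{-m}$, which tends to zero with $\eta$.

\medskip\noindent{\sc Step 2:} \emph{Seven sectors, each blind to two others.}
Let $\D'=\D\setminus B(0,10K)$, and let $\QQ_k$ be the law of $k$ independent
uniform marked agents in $\D'$. The probability that $B(0,10K)$ is empty tends to
$e^{-100\pi K^2}>0$. So under $\QQ_N$, too, there is a.a.s.\ a single leader, and
it lies outside $B(0,R-t)$.

For $i\in\mathbb{Z}_7$, let $\ell_i$ be the ray from the origin at angle
$2\pi i/7$. Let $S_i$ be the part of $\D'$ between $\ell_i$ and $\ell_{i+1}$. Let
$T_i$ be the infinite half-open sector of angle $2\pi/7$ bisected by the ray
opposite to $\ell_i$. Define
\[ A_i=\{L\text{ meets }T_i\setminus B(0,R-t)\},\qquad
G=\sum_{i\in\mathbb{Z}_7}\mathbf{1}_{A_i}-1 . \]
Then $G=0$ a.a.s.\ under $\QQ_N$. If $y\in T_i\setminus B(0,R-t)$ and
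$z\in S_{i-1}\cup S_i$, then the angle between $y$ and $z$ is at least $4\pi/7$.
Since $\cos(4\pi/7)<-1/5$,
\[ |y-z|\ge|y|+|z|/5>R/2-K+2K=t. \]
Hence $A_i$ is unaffected by the agents in $S_{i-1}\cup S_i$.

Next we make the number of agents divisible by seven. Put
$N'=7\lfloor N/7\rfloor$. A point of norm at least $0.9R$, at an angle of at least
$\pi/5$ from $T_i$, is at distance at least $0.9R\sin(\pi/5)>t$ from $T_i$. So for
any $i,j$, the event $A_i\cap A_j$ ignores at least a fraction
$1-\frac27-\frac25>0$ of the annulus $0.9R\le|z|\le R$. By Lemma
\ref{lem:compare}(ii), its probabilities under $\QQ_N$ and $\QQ_{N'}$ differ by
$o(1)$. Now $\mathbb{E}[G^2]$ is a fixed linear combination of $1$ and these
probabilities, with $i=j$ allowed. It tends to zero under $\QQ_N$ because $G$ is
bounded. Therefore
\begin{equation}\label{eq:seven}
\QQ_{N'}(G\ne0)\to0 .
\end{equation}

\medskip\noindent{\sc Step 3:} \emph{Independent data with a fixed total.}
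The contents of the sectors are not independent under $\QQ_{N'}$, so we generate
them differently. Let $M=\lfloor\sqrt N\rfloor$. Let $\xi_i$,
$i\in\mathbb{Z}_7$, be independent, each consisting of a uniform number
$b_i\in\{1,\dots,M\}$ and an independent infinite sequence of i.i.d.\ uniform
marked points of $S_0$. Place in $S_i$ the first
\[ N'/7+b_i-b_{i+1} \]
points of the $i$th sequence, rotated through $2\pi i/7$. There are exactly $N'$
agents in all.

Each possible vector of sector counts has probability at most
$M^{-6}=O(N^{-3})$. Its entries are within $\sqrt N$ of $N'/7$, so by Stirling's
formula it has probability $\Omega(N^{-3})$ under $\QQ_{N'}$. Given the counts,
the two laws agree. The new law is therefore at most $C_4\QQ_{N'}$, and by
\eqref{eq:seven} we have $G=0$ a.a.s.\ under it.

On the other hand, $\xi_i$ affects only $S_{i-1}$ and $S_i$, so $A_i$ does not
depend on $\xi_i$. A cyclic shift of the $\xi_i$ rotates the configuration. By
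Assumption 1, it follows that
$\mathbf{1}_{A_i}=\varphi(\xi_{i+1},\dots,\xi_{i+6})$ for a single function
$\varphi$. Lemma \ref{lem:prime} shows that $G\neq0$ with probability at least
$14^{-7}$. This is the required contradiction.
\end{proof}

The rule in (i) knows $n$ and looks directly at a large ball. The agents of
\cite{HMZ} know nothing about the size of the disc and talk only to their
neighbours. We now show that these two handicaps cost only $o(n)$.

\medskip\noindent\emph{Assumption 3:} The agents are identical and stationary.
They share a unit of length and a sense of clockwise, but no compass, and each
sees the relative positions of its neighbours in the communication graph. They
start together and act in synchronous rounds. In each round an agent may compute
freely and send an arbitrary message, which may include real coordinates, to each
neighbour.

\medskip
As in \cite{HMZ}, what matters is that one agent declares and that no other ever
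does so afterwards. We do not require the others to halt.

\begin{theorem}\label{thm:rounds}
Under Assumption 3 there is a deterministic algorithm, independent of $n$ and $N$,
with the following property. If $\lambda\ge C_1\log n$, then a.a.s.\ exactly one
agent ever declares, and it does so within $(1/2+o(1))n$ rounds.

Conversely, there is an absolute $c>0$ such that, for large $N$ and any
randomised algorithm, even one which knows $n$ and $N$, the probability that
exactly one agent declares within $n/2$ rounds is at most $1-c$.
\end{theorem}

\begin{proof}
The declarations made within $n/2$ rounds form a rule of range $n/2$, so the
converse follows from Theorem \ref{thm:main}(ii).

For the algorithm we return to the original units. In each round every agent
sends its map of known agents to each neighbour, in coordinates based on the
segment joining them. By Lemma \ref{lem:graph}(ii), we may assume that after
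$T(d)$ rounds each agent $x$ knows all agents in $B(x,d)$, for every integer
$d\ge d_0$. We increase $d_0$ so that $18d_0^{-0.98}\le1/4$.

At round $T(d)$, the agent $x$ does the following. It calls an agent
$y\in B(x,d-\sqrt d)$ \emph{exposed} if some open half-disc with centre $y$ and
radius $\sqrt d$ is empty. A \emph{survey} is a circle of radius $\nu\le3d$
through three exposed agents which are pairwise at least $d^{0.99}$ apart. The
agent $x$ declares if there is a survey, with centre $c$ and radius $\nu$, such
that
\begin{itemize}
\item $B(c,1)$ is contained in $B(x,d)$ and holds at least two agents, of which
$z$ is the nearest to $c$ and $z'$ the second nearest;
\item $x$ is the agent nearest to $z+\frac\nu2\frac{z'-z}{|z'-z|}$, and is within
distance one of that point.
\end{itemize}

\medskip\noindent{\sc Step 1:} \emph{Exposed agents are close to the boundary.}
Let $y$ be exposed and put $h=n-|y|$. The set $\D\cap B(y,\sqrt d)$ contains a
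rectangle centred at $y$, with radial side $\min(h,\sqrt d)$ and tangential side
$\min(\sqrt{nh},\sqrt d)$. The empty half-disc contains half of it. By Lemma
\ref{lem:graph}(i),
\[ \min(h,\sqrt d)\,\min(\sqrt{nh},\sqrt d)<2w<1 . \]
Since $\sqrt{nh}\ge h$, it follows that $h<1$. If $d\ge n/6$, it also follows that
\begin{equation}\label{eq:depth}
h\sqrt\lambda=O\big(wn^{-1/2}+w^{2/3}n^{-1/3}\big)\sqrt\lambda
=O\Big(\frac{\log N}{N^{1/4}}+\frac{(\log N)^{2/3}}{N^{1/6}}\Big)=O(n^{-2/7}).
\end{equation}

\medskip\noindent{\sc Step 2:} \emph{All surveys are accurate.}
Consider a circle with centre $c$ and radius $\nu$ through three agents which are
pairwise at least $d^{0.99}$ apart and within $h$ of the boundary of $\D$. The
affine function
\[ y\mapsto(|y|^2-n^2)-(|y-c|^2-\nu^2) \]
has gradient $2c$, and has absolute value at most $2nh$ at the three agents. Each
altitude of their triangle is a product of two sides divided by $2\nu$, and so is
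at least $d^{1.98}/(2\nu)$. Writing the function in barycentric coordinates gives
\begin{equation}\label{eq:circle}
|c|\le6nh\nu\,d^{-1.98},\qquad|\nu-n|\le|c|+h .
\end{equation}
For a survey we get $|c|\le18nh\,d^{-0.98}\le n/4$. Hence $\nu\ge n/2$, and so
$d\ge n/6$. Now \eqref{eq:depth} applies, and shows that
\[ |c|+|\nu-n|=O(n^{0.02-2/7}\lambda^{-1/2})=o(\lambda^{-1/2}), \]
uniformly over all surveys made by all agents at all times. By Lemma
\ref{lem:centre}, a.a.s.\ every survey gives $(z,z')=(Z_1,Z_2)$ and a target whose
nearest agent is $X$, at distance $o(1)$. So nobody other than $X$ ever declares.

\medskip\noindent{\sc Step 3:} \emph{The agent $X$ declares in time.}
Let $d=\lceil n/2+n^{0.99}\rceil$. A.a.s.\ $|X|=n/2+o(1)$. Consider the three unit
vectors $e$ at angles $0$ and $\pm n^{-0.005}$ from $X$. By the cosine rule,
\[ |ne-X|\le n/2+(\tfrac12+o(1))n^{0.99}. \]
Some agent is within $1/5$ of $ne$, so the agent $y$ which maximises $y\cdot e$ is
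within $\sqrt n$ of $ne$. It therefore lies in $B(X,d-\sqrt d)$, and it is exposed.
These three agents are at least $\frac12n^{0.995}>d^{0.99}$ apart, and are almost
surely not collinear. By \eqref{eq:circle}, their circumradius satisfies
$|\nu-n|\le1+o(\nu)$, so $\nu\le3d$ and they give a survey. By Step 2 its centre
is within $o(1)$ of the origin, and $X$ declares by round $T(d)\sim n/2$.
\end{proof}

The saving in these theorems comes from a place which all the candidates can
identify and see. Our last result shows what happens without one. Consider the
torus $\mathbb{R}^2/\mathbb{Z}^2$, of diameter $\Delta=1/\sqrt2$. Rules are
defined as before, except that Assumption 1 is imposed only for translations. So
the agents are even allowed a compass.

\begin{theorem}\label{thm:torus}
Let the agents form a uniform Poisson process of mean $N$ on the torus. If
$\eps>0$ is sufficiently small and $N\ge\eps^{-2}$, then the infimum of the
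failure probability over rules of range $(1-\eps)\Delta$ lies between
\[ \exp\big(-C_5\,\eps^{-2}\log(1/\eps)\big)\quad\text{and}\quad
\exp\big(-C_6\,\eps^{-2}\big). \]
In particular, as $N\to\infty$, rules of range $t\le\Delta$ can a.a.s.\ succeed if
and only if $t\to\Delta$.
\end{theorem}

\begin{proof}
Put $a=(\frac12,\frac12)$. For the lower bound, choose a prime $p$ with
$72\eps^{-2}<p\le150\eps^{-2}$, and let $m=\lceil\sqrt p\rceil$. The vector
$v=(1/p,m/p)$ has order $p$. Over $m$ consecutive multiples of $v$, the first
coordinate changes by less than $m/p$, while the second comes within $m/p$ of
every value. So every point is within $\sqrt2\,m/p\le3/\sqrt p$ of a multiple of
$v$. We can therefore partition the torus into cells $Q_i=Q_0+iv$,
$i\in\mathbb{Z}_p$, with $Q_0\subset B(0,3/\sqrt p)$.

Let $\xi_i$ be the contents of $Q_i$, translated back to $Q_0$. These are i.i.d.
Let $A_i$ be the event that $L$ meets $Q_i+a$. The distance between $Q_i$ and
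$Q_i+a$ is at least $\Delta-6/\sqrt p>(1-\eps)\Delta$, so $A_i$ does not depend on
$\xi_i$. Translation by $v$ shifts the $\xi_i$ and the $A_i$ cyclically. Success
requires exactly one $A_i$ to occur, so by Lemma \ref{lem:prime} the rule fails
with probability at least $(2p)^{-p}$.

For the upper bound put $r=2\eps$. If $|u_1|,|u_2|\le\frac12$, the squared
distance from $x$ to $x+a+(u_1,u_2)$ is at most $(1-|u_1|-|u_2|)/2$. So an agent
$x$ sees everything outside its \emph{blind spot} $B(x+a,r)$. Each agent turns red
with probability $1/(N\eps^2)$ and draws an independent uniform label. Call a red
agent $x$ \emph{eligible} if
\begin{itemize}
\item no other red agent lies within $4r$ of $x$;
\item each of twelve fixed $30^\circ$ sectors of the annulus with centre $x+a$ and
radii $2r$ and $3r$ holds at least two red agents.
\end{itemize}
An agent can check its own eligibility. Suppose $x$ is eligible. Every point of
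$B(x+a,5r)$ is within $4r$ of all points of the sector in its own direction, since
$\sigma^2+\tau^2-\sqrt3\sigma\tau<16$ for $0\le\sigma\le5$ and $2\le\tau\le3$. So
no agent in $B(x+a,5r)$ is eligible, whatever the blind spot of $x$ contains. Any
remaining red agent other than $x$ is more than $5r$ from $x+a$ and more than $4r$
from $x$. Neither of its two conditions then involves the blind spot of $x$.

Thus every eligible agent knows all the eligible agents and their labels, and we
let the one with the largest label declare. Up to a null event, this fails only
if nobody is eligible. Choose $\Omega(\eps^{-2})$ points $y$ such that all the
balls $B(y,5r)$ and $B(y+a,5r)$ are disjoint. The events that $B(y,r)$ contains an
eligible agent are independent. The red agents have intensity $4/r^2$, so by
scaling these events have the same positive probability for all small $\eps$.
This proves the upper bound.

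If $t\to\Delta$, apply the upper bound with $\eps=\max(1-t/\Delta,N^{-1/2})$.
Otherwise apply the lower bound, with a fixed $\eps$, along a subsequence.
\end{proof}

\section{Comments and Questions}\label{sec:comments}

The lower bounds place no restriction on memory or computation, so they apply all
the more to weaker agents. The upper bounds do use this freedom. Theorem
\ref{thm:rounds} therefore does not supersede the bounded-memory algorithm of
\cite{HMZ}, although it needs no upper bound on the density.

\begin{question}
\emph{Can $(1/2+o(1))n$ rounds be achieved with bounded memory and a bounded
number of bits per message?}
\end{question}

The exact window in Theorem \ref{thm:main} was obtained for agents who know $n$.
An agent who does not know $n$ has to judge it from a short arc of the boundary,
and we made no attempt to optimise the slack used for this in Theorem
\ref{thm:rounds}. Nor have we determined the best chance of success below the
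threshold. Even with range zero it is at least $1/e$, since each agent can declare
with probability $1/N$.

\begin{question}
\emph{How wide is the critical window when the radius is unknown? When it is
known, what is the best limiting success probability at range $\alpha n$, for
$0<\alpha\le1/2$?}
\end{question}

In Theorem \ref{thm:torus} the number of agents is Poisson. In the disc we could
allow it to be known exactly, because two views always leave part of the disc
unseen. This let us change $N$ to a multiple of seven. Two views can cover the
torus, and that argument is then unavailable.

\begin{question}
\emph{Does exact knowledge of the number of agents lower the threshold on the
torus? Does the answer depend on the prime factors of that number?}
\end{question}

Finally, \cite{HMZ} asks about rendezvous on the sphere. Our argument for the
torus used a cyclic group of isometries with very small fundamental cells. The
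sphere has no finite group of this kind, but it has no centre for the agents to
look at either. Neither of our methods settles the following.

\begin{question}
\emph{Is there $\eps>0$ such that agents forming a dense Poisson process on the
unit sphere can a.a.s.\ elect a leader by a rotation-equivariant rule of range
$\pi-\eps$?}
\end{question}

\end{document}
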